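# Unregularized REINFORCE Solves Tabular MDPs in Polynomial Time: Sampling Noise Gives the Last Iterate the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a stochastic policy gradient method can solve a Markov decision process (MDP) in polynomially many episodes without a regularizer, a preconditioner, or forced exploration of actions. We work with tabular MDPs under the standard assumption that every state is visited, and we parameterize the policy by normalized squares. With exact gradients, this parameterization can require exponentially many steps. Our main result is that sampled gradients do not. After $T$ episodes in an MDP with $K$ actions, the *last iterate* of single-trajectory REINFORCE with a random baseline has suboptimality $\tilde O(\sqrt{K/T})$. The dependence on $K$ and $T$ is optimal up to logarithms, and the remaining factor is polynomial in the horizon and the inverse visitation probability. The proof uses a Lyapunov function built from action gaps clipped at every scale.

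## 1 Introduction

REINFORCE [21] is the most basic policy gradient method. It plays one episode, forms an unbiased gradient estimate, and takes one step. Although the objective is nonconvex, such methods can converge to an optimal policy in tabular MDPs whose states are all visited [1, 17, 19].

The cost of this convergence is less well understood. Known rates for unregularized methods with smooth tabular parameterizations involve the smallest probability that the iterates ever assign to an optimal action. For softmax policies this dependence is real: Li et al. [13] proved that convergence can take exponential time. The escort transform [16] and its quadratic case, the Hadamard parameterization [14], were proposed as alternatives, but their guarantees contain the same uncontrolled quantity and require exact gradients. In the recent comparison of unpreconditioned methods by Labbi et al. [11, Table 1], every polynomial guarantee uses a regularizer. This leaves the following question.

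*Can unregularized REINFORCE, under some smooth parameterization, solve MDPs with polynomial sample complexity? If so, can its last iterate attain the optimal rate?*

### 1.1 Our Contributions

We answer both parts affirmatively for the policy $\pi_w(a|s)=w_{sa}^2/\|w_s\|^2$.

- We first show that the answer cannot be obtained by tracking the exact gradient method. That method needs $n^{\Omega(n)}$ iterations on an MDP with $O(n)$ states and actions (Theorem 1).
- We prove that, with one sampled episode per step, the last iterate is $\varepsilon$-optimal in expectation after $\tilde O(K/\varepsilon^2)$ episodes, up to a polynomial factor in the horizon and the inverse visitation probability (Theorem 2). This is our main result. It involves no action gap and no trajectory-dependent constant.
- We show that the same rate holds in probability when the parameters are never renormalized and the step size is not tuned (Theorem 3).

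**Motivating Example.** Consider an action that looks bad for a long time because the states after it have not been learned. Exact gradients shrink its probability geometrically. Once the action becomes good, undoing this takes at least comparably long, and much longer if its state is now visited less often. Along a chain of states, these delays multiply.

Sampled gradients behave differently. The score of an action in its own coordinate is of order $1/w_{sa}$, so the variance of that coordinate's update does not vanish with the action's probability. With a baseline of the right sign, this noise keeps the coordinate from staying exponentially small, and the past is forgotten.

## 2 Related Works

**Policy gradient without regularization:** The rates for exact softmax [17], escort [16] and Hadamard [14] gradients have trajectory-dependent constants, as do those for stochastic softmax gradients [15]. Softmax REINFORCE converges asymptotically with any step size in finite-horizon MDPs [19], but its regret is sensitive to the step size even for bandits [3]. Vanilla policy gradient needs $\tilde O(\varepsilon^{-3})$ samples for Fisher-non-degenerate policies with smooth log-likelihoods [22]. Those assumptions fail for tabular softmax and for squared policies. Projected REINFORCE has polynomial complexity when uniform exploration is mixed into the policy [7].

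**Modified methods:** With a log-barrier, REINFORCE has regret $\tilde O(T^{5/6})$ [23]. Labbi et al. [11] obtain polynomial last-iterate bounds by combining a Tsallis parameterization, a matching regularizer and a projection. These two are the closest earlier results. The rate $\tilde O(\varepsilon^{-2})$ is known for policy mirror descent [12] and for variance-reduced or Hessian-aided methods [24, 8]; see also [5]. We use none of these devices.

**Techniques:** We use the performance difference lemma [10] and reward shaping [18]. The exploratory effect of optimistic baselines was identified in [6], and escape from saddle points through noise was quantified in [9]. Our passage from averages to the last iterate adapts the suffix argument of [20]. That scale invariance tunes the step size automatically is due to [2]. Theorem 1 follows [13] in compounding delays along a chain, with a different construction.

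**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $\mathbf 1_s$ for a standard basis vector, and $x^+=\max\{x,0\}$. The letters $C,c$ denote positive absolute constants that may change between lines.

## 3 Problem Formulation

There are $S$ states and $K\ge2$ actions. An episode starts from $s_0\sim\mu$. Playing $a$ at $s$ produces a cost in $[0,1]$ and either a next state or termination, with a joint law that depends only on $(s,a)$. Thus the transition kernel $P(\cdot|s,a)$ is substochastic. Policies are stationary.

**Assumption 1 (Horizon and Coverage).** There are $H\ge1$ and $\nu\in(0,1]$ such that, under every policy:

- an episode started from any state–action pair has expected length at most $H$;
- an episode started from $\mu$ visits each state with probability at least $\nu$.

Set $\kappa=H/\nu$. The expected number of visits $d^\pi(s)$ lies in $[\nu,H]$, and $S\le\kappa$. The discounted setting of [11, 14, 16, 23] is a special case. There we terminate with probability $1-\gamma$ after each step, use one minus the reward as the cost, and take $H=1/(1-\gamma)$ and $\nu=\min_s\mu(s)$.

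Let $V^\pi,Q^\pi$ be the expected total costs, let $V^\star,Q^\star$ be their optimal values, and fix an optimal action $a^\star_s$ at each state. We measure suboptimality by
$$G(\pi)=\sum_s\big(V^\pi(s)-V^\star(s)\big)\le SH,$$
which bounds the suboptimality from every initial distribution.

> **Algorithm 1: REINFORCE with squared policies**
>
> Initialize $w_{sa}=1$ for all $s,a$. For $t=0,1,\dots$:
> 1. Play one episode $(s_h,a_h,c_h)_h$ with $\pi_t=\pi_w$, where $\pi_w(a|s)=w_{sa}^2/\|w_s\|^2$.
> 2. Draw independent $\xi_h\sim\mathrm{Unif}[1,2]$ and set $Y_h=\xi_h+\sum_{j\ge h}c_j$.
> 3. Update $w\leftarrow w-\eta\sum_hY_h\nabla_w\log\pi_w(a_h|s_h)$.
> 4. In the *spherical* variant, rescale each $w_s$ to its initial norm $\sqrt K$. In the *plain* variant, skip this step.

The number $-\xi_h$ is a baseline independent of the episode, so Step 3 uses an unbiased gradient of $\langle\mu,V^{\pi_w}\rangle$. Step 4 does not change the policy. The spherical variant is the sampled form of the method in [14].

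## 4 Main Results

### 4.1 Slow Convergence with Exact Gradients

**Theorem 1 (exact gradients).** *For every even $n\ge2$ there is an MDP with $S,K,H=O(n)$ and $\nu=(16n)^{-3}$ with the following property. If Step 3 of the spherical variant uses the exact gradient, with any $0<\eta\le K/2$, then*
$$\langle\mu,V^{\pi_t}-V^\star\rangle\ge1/160\qquad\text{for all }t<(6n)^{n/2}.$$

The obstruction comes from the interaction between states and is absent in bandits. It shows that a polynomial bound for MDPs must make use of the sampling noise.

### 4.2 Convergence of REINFORCE

**Theorem 2 (last iterate).** *Under Assumption 1, for every $\eta>0$ and $T\ge2$, the spherical variant satisfies*
$$\mathbb E\,G(\pi_T)\le C\kappa^{57}\log^4T\,\Big(\eta+\frac K{\eta T}\Big).$$

The choice $\eta=\sqrt{K/T}$ gives $\mathbb E\,G(\pi_T)\le C\kappa^{57}\log^4T\sqrt{K/T}$. No algorithm can improve on the order $\sqrt{K/T}$ for $T\ge K$, even when $\kappa=1$ [4].

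Summing Theorem 2 over time bounds the expected regret by $C\kappa^{57}\sqrt{KT}\log^5T$, compared with the $T^{5/6}$ dependence in [23]. On the MDPs of Theorem 1, sampled gradients reach any constant accuracy in $\mathrm{poly}(n)$ episodes. They are therefore exponentially faster than exact gradients on this family. The exponent of $\kappa$ is large, and we have not optimized it.

### 4.3 Convergence without Normalization

**Theorem 3 (plain variant).** *Under Assumption 1, let $0<\eta\le1/2$, $T\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the plain variant satisfies*
$$G(\pi_T)\le\Big(\frac{2\kappa}\delta\Big)^{C}\log^4T\,\Big(\sqrt{\frac KT}+\frac K{\eta T}\Big).$$

The plain variant is ordinary constant-step stochastic gradient descent. With $\eta=1/2$ it uses no knowledge of $T$, $H$ or $\nu$.

## 5 Proof Techniques

We first rewrite one update. Fix a state $s$, and put $u=w_s/\|w_s\|$ and $\pi_a=\pi(a|s)=u_a^2$. Define
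$$X_a=\sum_{h:(s_h,a_h)=(s,a)}Y_h,\qquad X=\sum_aX_a,\qquad g_a=u_aX-\frac{X_a}{u_a},\qquad\alpha_s=\frac{2\eta}{\|w_s\|^2}.$$
Step 3 replaces $w_s$ by $\|w_s\|(u+\alpha_sg)$, and $\langle u,g\rangle=0$. Primes denote quantities after the update, and expectations in one-step statements are conditional on the current iterate. With the advantage $B(s,a)=V^\pi(s)-Q^\pi(s,a)$, we have
$$\pi'_a=\frac{(u_a+\alpha_sg_a)^2}{1+\alpha_s^2\|g\|^2},\qquad\mathbb E g_a=d^\pi(s)\,u_a\,B(s,a).\tag{1}$$
The second identity follows from $\mathbb EX_a=d^\pi(s)\pi_a(Q^\pi(s,a)+3/2)$. Almost surely no coordinate ever vanishes (Lemma 5).

Using $G$ itself as a potential is too lossy. With effective step $\alpha$, the noise costs order $\alpha^2$ per step, while the progress is of order $\alpha G^2$. These balance at $G\approx\sqrt\alpha$, and we need $G\approx\alpha$. The loss is caused by very bad actions that are rarely played, so we clip their costs.

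Let $\Delta(s,a)=Q^\star(s,a)-V^\star(s)\in[0,H]$. Under the cost table $\Delta$, a policy has values $V^\pi-V^\star$ and the same advantages $B$. For $\theta>0$, split
$$\Delta=\theta\underbrace{\min\{\Delta/\theta,1\}}_{\text{clipped cost }f}+\underbrace{(\Delta-\theta)^+}_{\text{excess cost }e}.$$
Let $U_\theta$ and $W_\theta$ be the value functions of $\pi$ under $f$ and $e$. Then $G=\theta\langle\mathbf 1,U_\theta\rangle+\langle\mathbf 1,W_\theta\rangle$. Noise changes $\theta U_\theta$ only at order $\theta\alpha^2$. Moreover, when $U_\theta$ is small, the excess cost *helps* to decrease it (Lemma 2).

Fix $R\ge1$, which will bound the ratio of effective steps across states. Let $M=C_0R\kappa$, where $C_0$ is a sufficiently large absolute constant, chosen after the constants in Appendix D. Define
$$\hat G_\theta=\theta\min\{\langle\mathbf 1,U_\theta\rangle,\,M^{-4}\}\le\min\{G,\theta\}.$$

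**Proposition 1 (multiscale drift).** *Let $T\ge2$, $\alpha\in[1/T,1]$, $L=24\log T$ and $A=LM^{47}$. For each $\theta\ge M^{31}\alpha$ there is a function $\Psi_\theta$ of the policy, with $0\le\Psi_\theta\le\min\{L,2G/\theta\}$, such that the following holds. Whenever $\alpha_s\in[\alpha/R,\alpha]$ for all $s$,*
$$\mathbb E\hat G_\theta(\pi')\le\hat G_\theta(\pi)+\theta M^{10}K\alpha^2,\tag{2}$$
$$\mathbb E\Psi_\theta(\pi')\le\Psi_\theta(\pi)-\frac\alpha A\,(G-\hat G_\theta)(\pi)\,\mathbb 1\Big\{\min_s\pi(a^\star_s|s)\ge T^{-12}\Big\}+2LM^{10}K\alpha^2.\tag{3}$$

Inequality (2) says that the clipped part of the error grows slowly. Inequality (3) says that the rest is small on average. We apply both on shorter and shorter time windows ending at $T$, with larger and larger $\theta$, to control the last iterate.

## 6 Conclusion

Under the squared parameterization, REINFORCE solves covered tabular MDPs in polynomial time without regularization. Its last iterate attains the optimal rate in $K$ and $T$ up to logarithms, although the same method with exact gradients can be exponentially slow. The sharp dependence on $H$ and $\nu$ remains open, as does an extension to function approximation.

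## A Proof of Theorem 1

**Construction.** Let $K=2000n$, $\sigma=1/(4n)$ and $m=1/(32n)$. There are three kinds of states.

- *Chain states* $i=0,\dots,n$ have initial mass $\nu=(16n)^{-3}$ each. Action 1 is free and moves to $i-1$, or terminates if $i=0$. Every other action terminates at cost $c_i=1-i/(2n)$.
- *Feeders* $i=1,\dots,n$ have initial mass $m$ each. Action 1 is free and moves to chain state $i-1$. Every other action costs $\sigma$ and moves to chain state $i$.
- An idle state holds the remaining mass and terminates for free.

Assumption 1 holds with $H=n+2$, and $V^\star=0$. Every non-idle state has $d^\pi(s)\le1/4$. Write $V_i\in[0,1]$ for the value of chain state $i$. Write $p_i$ and $q_i$ for the probabilities of action 1 at chain state $i$ and at feeder $i$. Let $\alpha=2\eta/K\le1$.

**One step.** At a non-idle state, let $p=\pi(1|s)$, $h=\alpha d^\pi(s)\le1/4$ and $D=Q^\pi(s,2)-Q^\pi(s,1)$. Then $|D|\le2$ and $B:=B(s,1)=(1-p)D$. By (1), the exact update is
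$$p'=\frac{p(1+hB)^2}{1+h^2p(1-p)D^2}.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$2hB-8h^2(1-p)\le\log(p'/p)\le2hB.\tag{4}$$
Also, if $B\le-1/(10n)$, then $p'\le p(1+hB)$ and hence $hp\le10n(p-p')$.

**Flow from upstream.** Let $t_i\le\infty$ be the first time at which $p_i>1/(16n)$. Fix $i<n$ and consider times $t<t_i$, when $V_i\ge c_i-1/(16n)$.

At chain state $i+1$ we have $D=c_{i+1}-V_i\le-1/(8n)$. Hence $p_{i+1}$ stays at most $1/K$, so $t_{i+1}\ge t_i$ and $V_{i+1}\le c_{i+1}+1/(16n)$. At feeder $i+1$ we then have $D=\sigma+V_{i+1}-V_i\le-1/(8n)$, so $q_{i+1}\le1/K$.

At both states $B\le-1/(10n)$. The flow $F_i=d^\pi(i+1)p_{i+1}+mq_{i+1}$ from them into chain state $i$ therefore satisfies
$$\sum_{t<t_i}\alpha F_i\le20n/K=1/100.\tag{5}$$
Set $F_n=0$.

**Growth of the delays.** Let $x_i=\alpha\nu t_i$. We have $d^\pi(0)=\nu+F_0$. Thus (4) and (5) give $\log125\le2x_0+1/50$, so $x_0\ge1$.

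For $i\ge1$, we have $d^\pi(i)=\nu+F_i+m(1-q_i)$. Using (4) and $8\alpha m\le\sigma$,
$$\log(p_i'/p_i)\le2\alpha m(1-q_i)(V_i-V_{i-1})+2\alpha(\nu+F_i),$$
$$\log(q_i'/q_i)\ge2\alpha m(1-q_i)(V_i-V_{i-1})+\alpha m\sigma(1-q_i).$$
Suppose $t_i<\infty$. Subtract the two inequalities and sum over $t<t_i$. Initially $p_i=q_i$, and $q_i\le1/2$ before $t_{i-1}$. Since $m\sigma/2=16n\nu$, we obtain
$$-\log(16n)\le2x_i+1/50-16n\,x_{i-1}.$$
As $\log(16n)+1\le4n$, induction gives $x_i\ge(6n)^i$, and hence $t_i\ge(6n)^i$.

Before time $t_{n/2}$, every chain state $i\ge n/2$ has value at least $0.4$. So does every feeder $i>n/2$. These feeders have total mass $1/64$, which proves the theorem. $\square$

## B Proofs of Convergence Analysis

### B.1 Proof of Theorem 2

The following lemma covers both variants. Theorem 2 is its spherical case, in which $I_T=1$ and $M=C_0\kappa$.

**Lemma 1.** *Consider either the spherical variant with $\alpha=2\eta/K$ and $R=1$, or the plain variant with $\eta\le1/2$ and any fixed $\alpha>0$, $R\ge1$. Let $I_t$ indicate that all effective steps $\alpha_s$ lie in $[\alpha/R,\alpha]$ at all times in $[T/2,t]$. Then*
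$$\mathbb E[G(\pi_T)I_T]\le CM^{57}\log^4T\,\Big(K\alpha+\frac1{\alpha T}\Big).$$

*Proof.* Since $G\le M^2$, we may assume $1/T\le\alpha\le M^{-20}/K$. In particular $T\ge M^{20}$.

**Very small probabilities are rare.** Let $r_t=(\alpha_s/\pi_t(a^\star_s|s))^{1/4}$, with $\alpha_s$ evaluated at time $t$. In both variants $r_0\le1$. Lemma 5 gives $\mathbb Er_t\le1+C_1H^5t\le M^5T$ for $t\le T$. In the spherical case this uses $C_1KH^5\alpha\le\nu/4$.

Let $T/2\le t\le T$. If $I_t=1$ and $\pi_t(a^\star_s|s)<T^{-12}$, then $r_t\ge(T^{11}/M)^{1/4}$. Markov's inequality and a union bound over states give
$$\mathbb P\big(I_t=1,\ \min_s\pi_t(a^\star_s|s)<T^{-12}\big)\le M^7T^{-7/4}\le\alpha.$$

Write $[F]_t=\mathbb E[F(\pi_t)I_t]$ and $N=3LM^{10}K\alpha^2$. The potentials are nonnegative, $I_{t+1}\le I_t$, and $G\le A$. Proposition 1 therefore implies, for $T/2\le t\le T$ and $\theta\ge M^{31}\alpha$,
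$$[\hat G_\theta]_{t+1}\le[\hat G_\theta]_t+\theta N,\qquad[\Psi_\theta]_{t+1}\le[\Psi_\theta]_t-\frac\alpha A[G-\hat G_\theta]_t+N.\tag{6}$$

**The longest window.** Let $y_k=\min_{T-k<t\le T}[G]_t$. Let $k_0$ be the largest power of two not exceeding $\min\{T/2,\alpha^{-2}\}$, so that $1/k_0\le4/T+2\alpha^2$. Take $\theta=M^{31}\alpha$ and sum the second inequality of (6) over the last $k_0$ times. Since $\hat G_\theta\le\theta$ and $\Psi_\theta\le L$,
$$y_{k_0}\le M^{31}\alpha+\frac{AL}{\alpha k_0}+\frac{AN}\alpha.\tag{7}$$

**Halving the window.** Let $2k\le k_0$, and let $t^*$ attain $y_{2k}$. If $t^*>T-k$, then $y_k=y_{2k}$. Otherwise take $\theta=2AL/(\alpha k)\ge M^{31}\alpha$. Using (6) with $\hat G_\theta\le G$ and $\Psi_\theta\le2G/\theta$,
$$\max_{t^*\le t\le T}[\hat G_\theta]_t\le y_{2k}+2k\theta N,\qquad\sum_{t=t^*}^T[G-\hat G_\theta]_t\le\frac A\alpha\Big(\frac{2y_{2k}}\theta+2kN\Big).$$
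Average over the last $k$ times. In both cases we obtain
$$y_k\le(1+1/L)\,y_{2k}+6ALN/\alpha.$$
There are at most $L$ halvings, so $[G]_T=y_1\le3(y_{k_0}+6AL^2N/\alpha)$. Substituting (7) completes the proof. $\square$

### B.2 Proof of Theorem 3

We may assume $T\ge K$, since $G\le\kappa^2$. Fix a state, let $\alpha_t$ be its effective step at time $t$, and put $\beta_t=1/\alpha_t$. Since $g\perp u$,
$$\beta_0=K/(2\eta)\ge1,\qquad\beta_{t+1}=\beta_t+\alpha_t\|g_t\|^2.$$
For $\rho>0$, let $\tau$ be the minimum of $T$ and the first time at which $\beta_t\ge\rho$. Set $\Lambda=\mathbb E\sum_{t<\tau}\alpha_t$.

**Bounding $\Lambda$.** Let $r_{t,a}=(\alpha_t/\pi_{t,a})^{1/4}$ and $\bar r=16C_1H^5/\nu$. Summing (13) of Lemma 5 up to $\tau$ gives
$$\mathbb E\sum_{t<\tau}\alpha_tr_{t,a}\le\frac4\nu(1+C_1H^5\Lambda),\qquad\text{so}\qquad\mathbb E\sum_{t<\tau}\alpha_t\mathbb 1\{r_{t,a}>\bar r\}\le\frac{1+\Lambda}4.$$
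Define
$$J_t=\alpha_t\sum_a\min\{g_{t,a}^2,1/\pi_{t,a}\}\,\mathbb 1\{\pi_{t,a}\le1/2,\ r_{t,a}\le\bar r\}.$$
Then $J_t\le\beta_{t+1}-\beta_t$ and $J_t\le K\bar r^4$. Hence $\sum_{t<\tau}J_t\le\rho+K\bar r^4$. At least $K/2$ actions have probability at most $1/2$, so Lemma 4(c) yields
$$\mathbb E\sum_{t<\tau}J_t\ge\frac\nu{48}\Big(\frac{K\Lambda}2-\frac{K(1+\Lambda)}4\Big)=\frac{\nu K(\Lambda-1)}{192}.$$
It follows that $\Lambda\le C\kappa^{20}(\rho/K+1)$.

**Growth of the norm.** Before $\tau$ we have $\alpha_t>1/\rho$, so $\mathbb E\tau\le\rho\Lambda$. For $\rho=x\sqrt{KT}$ with $x\le1$, this gives $\mathbb P(\tau>T/2)\le C\kappa^{20}x$. In the other direction, the choice $\rho=\sqrt{KT}$ and Lemma 4(b) give
$$\mathbb E(\beta_T-\beta_0)\le CKH^5(\Lambda+T/\rho)\le C\kappa^{25}\sqrt{KT}.$$
Apply Markov's inequality and a union bound over the $S\le\kappa$ states. With probability at least $1-\delta/2$, at every state and every $t\in[T/2,T]$,
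$$\frac1\alpha:=\max\big\{\beta_0,\ c\delta\kappa^{-21}\sqrt{KT}\big\}\le\beta_t\le\beta_0+\frac{C\kappa^{26}}\delta\sqrt{KT}\le\frac R\alpha,$$
where $R=C\kappa^{47}/\delta^2$. On this event $I_T=1$. Moreover,
$$K\alpha+\frac1{\alpha T}\le\frac{C\kappa^{21}}\delta\sqrt{\frac KT}+\frac K{\eta T}.$$
Lemma 1 and Markov's inequality at level $\delta/2$ finish the proof. $\square$

## C Proof of Proposition 1

Throughout, $\alpha_s\in[\alpha/R,\alpha]$ for all $s$, and $\alpha\le1$. At a given clipping level, write $U,W$ for the clipped and excess values, $q,Q_e$ for the corresponding action values, and $\omega=\|W\|_\infty$. At level $\theta$,
$$B(s,a)=\theta\big(U(s)-q(s,a)\big)+W(s)-Q_e(s,a).\tag{8}$$

### Clipped Value Dynamics

**Lemma 2.** *Let $m\in\mathbb R^S$ have entries at least $1/2$ and sum at most $S$. At any clipping level, if $\|U\|_\infty\le2M^{-4}$, then*
$$\mathbb E\langle m,U'\rangle\le\langle m,U\rangle-\alpha\omega/M+M^{10}K\alpha^2.$$

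*Proof.* Let $P_\pi$ be the transition matrix of $\pi$. Set $D=m^\top(I-P_\pi)^{-1}$, and define $D'$ likewise for $\pi'$. Both have entries at least $1/2$ and sum at most $SH$. The performance difference identity is
$$\langle m,U'-U\rangle=\sum_sD'(s)v(s),\qquad v(s)=\sum_a\big(\pi'(a|s)-\pi(a|s)\big)q(s,a).$$

Write $g_s$ for the vector $g$ at state $s$, and let $x=\max_s\|\pi'(\cdot|s)-\pi(\cdot|s)\|_1$. The new unit vector $u'$ is the projection of $u+\alpha_sg_s$ onto the unit ball. Hence $\|u'-u\|\le\alpha\|g_s\|$, and $x\le2\alpha\max_s\|g_s\|$.

From $D'-D=D'(P_{\pi'}-P_\pi)(I-P_\pi)^{-1}$ we get $\|D'-D\|_1\le SH^2x$. Since $0\le q\le H$, we have $|v(s)|\le Hx$ and, by (1),
$$v(s)\le2\alpha_s\sum_au_{sa}g_{sa}q(s,a)+H\alpha^2\|g_s\|^2.$$
Consequently,
$$\langle m,U'-U\rangle\le2\sum_sD(s)\alpha_s\sum_au_{sa}g_{sa}q(s,a)+5SH^3\alpha^2\sum_s\|g_s\|^2.\tag{9}$$
By Lemma 4(b), the last term has expectation at most $CS^2H^8K\alpha^2\le M^{10}K\alpha^2$.

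Let $\bar e(s)=\sum_a\pi(a|s)e(s,a)$. By (1) and (8), the inner sum in (9) has expectation
$$d^\pi(s)\Big(-\theta\operatorname{Var}_{a\sim\pi(\cdot|s)}q(s,a)+W(s)U(s)-\sum_a\pi(a|s)Q_e(s,a)q(s,a)\Big).$$
We have $Q_e\ge e\ge0$, and $q\ge1$ wherever $e>0$. So this expression is at most $d^\pi(s)(2M^{-4}\omega-\bar e(s))$. Since $\omega\le H\max_s\bar e(s)$, the first term of (9) has expectation at most
$$4SH^2M^{-4}\alpha\omega-\frac{\nu\alpha}{RH}\,\omega\le\frac{(1-C_0)\alpha\omega}M\le-\frac{\alpha\omega}M.\qquad\square$$

### Escape Dynamics

The next lemma shows that an action with advantage at least $\varepsilon$ makes steady progress, however small its probability.

**Lemma 3.** *Let $M^6\alpha\le\varepsilon\le M^{-18}$ and $\zeta=M^6\alpha/\varepsilon$. Define*
$$\ell_\varepsilon(p)=\log\frac{1+\zeta}{p+\zeta}+\frac\varepsilon{4M^{13}}\log\frac1p.$$
*Then $0\le\ell_\varepsilon(p)\le2\log(1/p)$ on $(0,1]$, and for every $(s,a)$,*
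$$\mathbb E\ell_\varepsilon(\pi'_a)\le\ell_\varepsilon(\pi_a)-\frac{\alpha\varepsilon}{M^{15}}+M\alpha\big(\varepsilon-B(s,a)\big)^++M^5K\alpha^2.$$

*Proof.* The bounds on $\ell_\varepsilon$ follow from $1\le(1+\zeta)/(p+\zeta)\le1/p$.

Let $\varphi(x)=\log(x^2+\zeta)$ and $\Gamma=\mathbb E\varphi(u_a+\alpha_sg_a)-\varphi(u_a)$. By (1), $\log(\pi'_a+\zeta)\ge\varphi(u_a+\alpha_sg_a)-\alpha^2\|g\|^2$. For the second term of $\ell_\varepsilon$, apply (12) of Lemma 5 and $\log x\le x-1$. Together these give
$$\mathbb E\ell_\varepsilon(\pi'_a)-\ell_\varepsilon(\pi_a)\le-\Gamma+\frac\varepsilon{M^{13}}\Big(M^5\min\{\pi_a,\alpha\}-\frac{2\alpha}M\Big)+M^5K\alpha^2.\tag{10}$$
The middle term is always at most $\alpha\varepsilon/M^8$. When $\pi_a\le\alpha/M^6$, it is at most $-\alpha\varepsilon/M^{14}$.

Direct differentiation gives
$$\varphi''(x)=\frac{2(\zeta-x^2)}{(x^2+\zeta)^2}\ge-\frac1{4\zeta},\qquad|\varphi'''(x)|\le6\zeta^{-3/2}.$$
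Put $z=M\alpha(\varepsilon-B(s,a))^+$. By (1), the first-order term in the Taylor expansion of $\Gamma$ is
$$2\alpha_sd^\pi(s)B(s,a)\frac{\pi_a}{\pi_a+\zeta}\ge\frac{2C_0\alpha\varepsilon}M\cdot\frac{\pi_a}{\pi_a+\zeta}-z.$$
Note that $\alpha^2/\zeta=\alpha\varepsilon/M^6$ and $\zeta\le1$. We use Lemma 4 in three cases.

**Case 1: $\pi_a\ge\zeta/4$.** Here the mean gradient drives the progress. A second-order expansion gives
$$\Gamma\ge\frac{2C_0\alpha\varepsilon}{5M}-z-\frac{M^5\alpha^2}{8\zeta}\ge\frac{2\alpha\varepsilon}{M^8}-z.$$

**Case 2: $\alpha/M^6<\pi_a<\zeta/4$.** Here the variance drives the progress. We have $\varphi''(u_a)\ge1/(2\zeta)$ and $\mathbb Eg_a^2\ge\nu/48$. A third-order expansion gives
$$\Gamma\ge-z+\frac{\nu\alpha_s^2}{192\zeta}-\frac{M^7\alpha^3}{\zeta^{3/2}\sqrt{\pi_a}}\ge-z+\frac{\alpha^2}\zeta\Big(\frac3{M^2}-M^7\sqrt\varepsilon\Big)\ge\frac{2\alpha\varepsilon}{M^8}-z.$$

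**Case 3: $\pi_a\le\alpha/M^6$.** If $(s,a)$ is not played, then $u_a+\alpha_sg_a=u_a(1+\alpha_sX)$, so $\varphi$ does not decrease. Otherwise $\varphi$ decreases by at most $\varphi(u_a)-\varphi(0)\le\pi_a/\zeta$. Hence $\Gamma\ge-H\pi_a^2/\zeta\ge-\alpha\varepsilon/M^{17}$.

In each case, (10) gives the claim. $\square$

### Construction of the Lyapunov Function

The drift of a minimum of functions is at most the drift of any function that currently attains the minimum. Thus (2) follows from Lemma 2 with $m=\mathbf 1$.

If $\theta\ge M^6$, then $\hat G_\theta=G$ and we take $\Psi_\theta=0$. Otherwise, consider the scales $\vartheta=\theta,2\theta,4\theta,\dots$, ending with the first that is at least $M^6$. There are at most $\log_2(1/\alpha)\le L$ of them.

**One scale.** Fix $\vartheta$, and let $U,W,\omega$ refer to this clipping level. Put $\varepsilon=\vartheta M^{-25}$, which is admissible in Lemma 3, and $\lambda=M^{-6}/L$. For each state $s$, define
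$$m_s=\mathbf 1-\tfrac12\mathbf 1_s+\tfrac12P(\cdot|s,a^\star_s),\qquad b(s)=U(s)-\langle P(\cdot|s,a^\star_s),U\rangle.$$
Each $m_s$ is admissible in Lemma 2. Set
$$\Phi=\langle\mathbf 1,U\rangle,\qquad\Phi_s=\langle m_s,U\rangle+\lambda\big(L+\ell_\varepsilon(\pi(a^\star_s|s))\big),\qquad\psi_\vartheta=\min\{M^{-4},\Phi,\min_s\Phi_s\}.$$
By construction,
$$\Phi_s-\Phi=-\tfrac12b(s)+\lambda\big(L+\ell_\varepsilon(\pi(a^\star_s|s))\big).\tag{11}$$
The drift of $\psi_\vartheta$ is bounded according to which term attains the minimum.

(i) If $\psi_\vartheta=M^{-4}$, the drift is at most $0$.

(ii) If $\psi_\vartheta=\Phi<M^{-4}$, Lemma 2 bounds the drift by $-\alpha\omega/M+M^{10}K\alpha^2$.

(iii) Suppose $\psi_\vartheta=\Phi_s<M^{-4}$. Then $\|U\|_\infty\le2M^{-4}$, and (11) gives $b(s)\ge2M^{-6}$. Since $\Delta(s,a^\star_s)=0$, equation (8) yields $B(s,a^\star_s)\ge\vartheta b(s)-\omega\ge\varepsilon-\omega$. By Lemmas 2 and 3, the drift is at most
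$$-\frac{\alpha\omega}M+\lambda M\alpha\omega-\frac{\lambda\alpha\varepsilon}{M^{15}}+2M^{10}K\alpha^2\le-\frac{\alpha\omega}{2M}-\frac{\alpha\vartheta}{LM^{46}}+2M^{10}K\alpha^2.$$

**All scales.** Let $\Psi_\theta=\sum_\vartheta\psi_\vartheta$. Since $0\le\psi_\vartheta\le\min\{1,G/\vartheta\}$, we have $0\le\Psi_\theta\le\min\{L,2G/\theta\}$. Every scale has drift at most $2M^{10}K\alpha^2$. It remains to find one scale that supplies the negative term of (3) when $\min_s\pi(a^\star_s|s)\ge T^{-12}$.

Take the smallest scale $\vartheta$ with $\langle\mathbf 1,U_\vartheta\rangle<M^{-4}$. It exists, because the largest scale has $\langle\mathbf 1,U_\vartheta\rangle\le SH/M^6$. At this scale, (ii) or (iii) applies.

If $\vartheta=\theta$, then $G-\hat G_\theta=\langle\mathbf 1,W\rangle\le S\omega$. The term $-\alpha\omega/(2M)$ then suffices.

If $\vartheta>\theta$, then $\langle\mathbf 1,U_\vartheta\rangle\ge\frac12\langle\mathbf 1,U_{\vartheta/2}\rangle\ge M^{-4}/2$. Let $P_\star$ be the transition matrix of the policy $s\mapsto a^\star_s$. Then $U=(I-P_\star)^{-1}b$, and this inverse is nonnegative with row sums at most $H$. Hence some state satisfies
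$$b(s)\ge\frac{\|U\|_\infty}H\ge\frac{M^{-4}}{2SH}>4M^{-6}.$$
Also $\ell_\varepsilon(\pi(a^\star_s|s))\le L$, so (11) gives $\Phi_s<\Phi$. Therefore (iii) applies at this scale and supplies the term $-\alpha(\vartheta+\omega)/(LM^{46})$. Finally, $G-\hat G_\theta\le G\le S(\vartheta+\omega)$ and $S\le M$. This proves (3). $\square$

## D Auxiliary Lemmas

Fix $(s,a)$, and let $\mathcal E$ be the event that the episode plays $a$ at $s$. Let $\bar X_a,\bar X$ be the values of $X_a,X$ with every $\xi_h$ replaced by $2$. Put $\bar g^2=\sum_a\bar X_a^2/\pi_a$.

**Lemma 4 (moments).** *The following bounds hold.*

*(a) $\nu\pi_a\le\mathbb P(\mathcal E)\le H\pi_a$ and $\mathbb E\bar X_a^2\le CH^5\pi_a$.*

*(b) $\mathbb Eg_a^2\le CH^5$, $\ \mathbb E|g_a|^3\le CH^7/\sqrt{\pi_a}$, $\ \|g\|^2\le\bar g^2$ and $\mathbb E\bar g^2\le CKH^5$.*

*(c) If $\pi_a\le1/2$, then $\mathbb E\min\{g_a^2,1/\pi_a\}\ge\nu/48$.*

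*Proof.* The lower bound on $\mathbb P(\mathcal E)$ comes from the first visit to $s$. The upper bound holds because the expected number of plays is $d^\pi(s)\pi_a$.

Let $n$ be the length of an episode from any given state or state–action pair. Then $n^k\le k!\sum_{0\le h_1\le\dots\le h_k}\mathbb 1\{h_k<n\}$, and repeated use of the Markov property gives $\mathbb En^k\le k!H^k$. Counting $n$ from the first play of $(s,a)$, we have $\bar X_a\le3n^2$ on $\mathcal E$, and $\bar X_a=0$ otherwise. Hence $\mathbb E\bar X_a^k\le CH^{2k+1}\pi_a$ for $k\le3$. Likewise $\mathbb E\bar X^k\le CH^{2k}$. Parts (a) and (b) follow, using $\|g\|^2=\sum_aX_a^2/\pi_a-X^2$.

For (c), write $g_a^2=y^2/\pi_a$ with $y=X_a-\pi_aX$. On $\mathcal E$, condition on everything except the variable $\xi_h$ at the first play of $(s,a)$. Then $y$ is uniform on an interval of length $1-\pi_a\in[1/2,1]$. The conditional mean of $\min\{y^2,1\}$ is smallest when this interval is centered at zero, where it is at least $1/48$. Multiplying by $\mathbb P(\mathcal E)/\pi_a\ge\nu$ gives the claim. $\square$

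**Lemma 5 (no extinction).** *If all action probabilities are positive, they remain so almost surely. Moreover, there is an absolute constant $C_1\ge1$ such that, for $\alpha_s\le1$,*
$$\mathbb E(\pi_a/\pi'_a)^{1/4}\le1-\frac{\nu\alpha_s}4+C_1H^5\min\{\pi_a,\alpha_s\}+C_1KH^5\alpha_s^2.\tag{12}$$
*In the plain variant, $r=(\alpha_s/\pi_a)^{1/4}$ satisfies*
$$\mathbb Er'\le r-\nu\alpha_sr/4+C_1H^5\alpha_s.\tag{13}$$
*In the spherical variant, (13) holds with the additional term $C_1KH^5\alpha_s^2r$.*

*Proof.* Step 3 multiplies $w_{sa}$ by
$$Z=1+\alpha_s(X-X_a)-\sigma X_a,\qquad\sigma=\alpha_s(1-\pi_a)/\pi_a>0.$$
Off $\mathcal E$, we have $Z\ge1$. On $\mathcal E$, condition as in Lemma 4(c), and write $\mathbb E_\xi$ for the resulting expectation. Then $Z$ is uniform on an interval of length $\sigma$. In particular, $Z\ne0$ almost surely.

Let $y$ be either $0$ or $\alpha_s^2\bar g^2$; neither depends on the variables $\xi_h$. We bound the mean of $|Z|^{-1/2}(1+y)^{1/4}$.

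Off $\mathcal E$, a visit to $s$ forces $X\ge1$, and hence $Z^{-1/2}\le1-\alpha_s/4$. Thus, off $\mathcal E$,
$$|Z|^{-1/2}(1+y)^{1/4}\le1+y-\tfrac{\alpha_s}4\mathbb 1\{s\text{ is visited}\}.$$

On $\mathcal E$, we have $\bar X_a\ge1$ and $Z\ge1-\sigma\bar X_a$. Let $\sigma_1=\min\{\sigma,1\}$. If $\sigma\bar X_a\le1/2$, then $|Z|^{-1/2}\le1+\sigma_1\bar X_a$. Otherwise, uniformity gives $\mathbb E_\xi|Z|^{-1/2}\le3\sigma^{-1/2}\le9\sigma_1\bar X_a^{3/2}$. By Young's inequality, $\bar X_a^{3/2}(1+y)^{1/4}\le\bar X_a^2+y$. In both cases, therefore,
$$\mathbb E_\xi|Z|^{-1/2}(1+y)^{1/4}\le1+10y+9\sigma_1\bar X_a^2.$$

The probability that $s$ is visited and $\mathcal E$ fails is at least $\nu-\mathbb P(\mathcal E)$. Also $\sigma_1\pi_a\le\min\{\pi_a,\alpha_s\}$ and $\alpha_s\mathbb P(\mathcal E)\le H\min\{\pi_a,\alpha_s\}$. Using Lemma 4(a), we obtain
$$\mathbb E\big[|Z|^{-1/2}(1+y)^{1/4}\big]\le1-\frac{\nu\alpha_s}4+CH^5\min\{\pi_a,\alpha_s\}+10\,\mathbb Ey.\tag{14}$$
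Taking $y=\alpha_s^2\bar g^2$ proves (12), by (1) and Lemma 4(b).

Finally, $r\min\{\pi_a,\alpha_s\}=\alpha_s\min\{r^{-3},r\}\le\alpha_s$. In the plain variant, $r=(2\eta/w_{sa}^2)^{1/4}$, so $r'=r|Z|^{-1/2}$ and (13) follows from (14) with $y=0$. In the spherical variant, $r'=r(\pi_a/\pi'_a)^{1/4}$ and the claim follows from (12). $\square$
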